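# Equilibrium Selection in Herding Mean Field Games: Optimal Exponents for Learning the Best, the Worst, and All Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A herding mean field game (MFG) can have many equilibria of very different quality, and the known learning guarantee returns an unspecified one. We determine the cost of choosing among them. Consider $S$ states, population-independent dynamics, and a herding reward that is $L$-Lipschitz in the $\ell_1$ norm. Up to polynomial factors, learning the best equilibrium to accuracy $\epsilon$ from a single trajectory takes $S^{\Theta(L/\epsilon)}$ samples. Learning the worst equilibrium, or the whole equilibrium set, takes $S^{\Theta(L^2/\epsilon^2)}$ samples. The upper bounds also hold for running time, and the lower bounds are unconditional. Our algorithm simulates only populations of a few agents. In contrast, a learner confined to mean fields induced by policies needs $2^{\Omega(S)}$ samples at constant accuracy.

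We then remove the potential structure implicit in herding. We prove that every Lipschitz crowd-seeking or crowd-averse reward is strategically within $O(L/\sqrt k)$ of an interaction with $k$ randomly sampled agents, whatever the number of states. Consequently, all equilibria of any sum of such rewards can be learned with $S^{O(L^2/\epsilon^2)}$ samples, even when the dynamics depend affinely on the mean field. This class contains both the herding and the monotone rewards, and the exponent is optimal.

## 1 INTRODUCTION

Mean field games (Huang et al., 2006; Lasry and Lions, 2007) model a large population through one agent who reacts to the distribution of the others. Most finite-sample guarantees for learning an equilibrium rest on a structural assumption.

**What the known solvable classes provide**

- *Contractive and strictly monotone MFGs* (Guo et al., 2019; Perrin et al., 2020) have a unique equilibrium mean field, so there is nothing to select.
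- *Fully herding MFGs* (Zeng et al., 2025) reward agents for joining the crowd and can have many equilibria. Under ergodicity, regularity and Fisher non-degeneracy assumptions, Zeng et al. learn one of them with $\widetilde O(\epsilon^{-4})$ samples.

Which equilibrium is learned matters. Let the reward be $\mu(s)$, the share of the population in the agent's state. Let the agent move to a state of its choice with probability $1/2$, and to a uniformly random state otherwise. Spreading out uniformly is an equilibrium with payoff $1/S$. Heading for a common state is an equilibrium with payoff above $1/4$.

A planner wants the best equilibrium, a robust guarantee concerns the worst one, and a prediction needs all of them. Exhaustive search over mean fields is exponential in $S$. We show when that cost can be avoided and what replaces it.

### 1.1 Main Contributions

1. **Optimal exponents for selection.** We prove matching upper and lower bounds for learning the best, the worst, and all equilibria under a herding reward (Theorems 1 and 2). Each task is polynomial in $S$ at fixed accuracy. The exponent for the worst equilibrium is the square of the exponent for the best.

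2. **An exponential separation.** Our algorithm evaluates the reward at mean fields that no policy need induce, and it uses the herding inequality there. If either feature is removed, learning the best equilibrium takes $2^{\Omega(S)}$ samples (Theorem 3).

3. **A common structure for herding and monotone games.** Zeng et al. ask how the solvable classes are related. We show that crowd-seeking and crowd-averse rewards obey the same dimension-free approximation theorem (Theorem 4). It yields a larger class in which all equilibria are learnable (Corollary 1) and a finite-population bound independent of $S$ (Corollary 2). In this class, exponential dependence on $1/\epsilon$ is necessary even for one equilibrium (Theorem 5).

| Reward | Task | Samples |
|---|---|---|
| Fully herding (Zeng et al., 2025) | one equilibrium | $\widetilde O(\epsilon^{-4})$ |
| **Herding** | **best** | $S^{\Theta(L/\epsilon)}$ |
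| **Herding** | **worst, or all** | $S^{\Theta(L^2/\epsilon^2)}$ |
| **Herding, induced mean fields only** | **best, constant $\epsilon$** | $2^{\Omega(S)}$ |
| **Crowd-seeking plus crowd-averse** | **all** | $S^{\Theta(L^2/\epsilon^2)}$ |
| **Crowd-seeking** | **one equilibrium** | $2^{\Omega(L/\epsilon)}$ to $S^{O(L^2/\epsilon^2)}$ |

*Table 1: Bold rows are proved here. Polynomial factors are omitted, the herding constant $\rho$ is fixed, and $S$ is large relative to $L/\epsilon$.*

### 1.2 Related Work

Selection in potential MFGs has been studied through vanishing noise and many-player limits (Cecchin and Delarue, 2022; Cecchin and Dianetti, 2026). On the algorithmic side, Guo et al. (2024) describe all equilibria by a nonconvex program, and Campi et al. (2026) optimize over the larger set of coarse correlated equilibria. For general Lipschitz models, computing an equilibrium is PPAD-complete (Yardim et al., 2024), and learning a social optimum can take exponentially many samples (Huang et al., 2024). We are not aware of earlier matching bounds for selecting a Nash equilibrium of an MFG.

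Enumerating small empirical distributions goes back to Maurey (Pisier, 1981), Althöfer (1994) and Lipton et al. (2003); see also Barman (2015). The closest uses are de Klerk et al. (2015), who apply Bernstein approximation to polynomials of fixed degree, and Deligkas et al. (2020), who treat payoffs that are Lipschitz in $\ell_p$ for $p\ge2$. In the latter setting, small empirical distributions form a net of the simplex. In $\ell_1$ they do not, and we use monotonicity in place of proximity.

Our proofs also use the leave-one-out argument of Bousquet and Elisseeff (2002), the perturbation device of Minty (1962), and hidden bumps in the style of Nemirovski and Yudin (1983). Theorem 5 reduces from a lower bound of Rubinstein (2016), with a scaling similar to that of Goldberg and Katzman (2021).

## 2 FORMULATION

We consider stationary average-reward MFGs with $S\ge 2$ states and $A$ actions. Write $\Delta$ for the simplex over states and $e_s$ for its vertices. The transition kernel is $\mathcal P^\mu$. The reward has the separable form
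$$r(s,a,\mu)=\bar r(s,a)+g_s(\mu)\in[0,1],$$
and $r(\mu)$ denotes the vector of these values.

For a policy $\pi$ and mean field $\mu$, let $\nu^{\pi,\mu}$ be the stationary state distribution and let $x^{\pi,\mu}(s,a)=\nu^{\pi,\mu}(s)\pi(a\mid s)$. The return and the exploitability are
$$J(\pi,\mu)=\langle r(\mu),x^{\pi,\mu}\rangle,\qquad \mathcal E(\pi,\mu)=\max_{\pi'}J(\pi',\mu)-J(\pi,\mu).$$
The pair $(\pi,\mu)$ is an equilibrium if $\mathcal E(\pi,\mu)=0$ and $\mu=\nu^{\pi,\mu}$.

Except in Corollary 1(a), the kernel does not depend on $\mu$. We then write $x^\pi$ for the occupancy measure, $\mu^\pi$ for the induced mean field, and $\mathcal K$ for the polytope of all $x^\pi$. We call $\pi$ an *$\epsilon$-equilibrium* if $\mathcal E(\pi):=\mathcal E(\pi,\mu^\pi)\le\epsilon$.

The *welfare* of a state-action distribution $x$ with state marginal $\mu_x$ is $\ell(x)=\langle r(\mu_x),x\rangle$. We put $\ell(\pi)=\ell(x^\pi)$.

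**Definition 1 (Selection tasks).**

- **Best:** return an $\epsilon$-equilibrium whose welfare is at least that of every equilibrium, minus $\epsilon$.
- **Worst:** return an $\epsilon$-equilibrium whose welfare is at most that of every equilibrium, plus $\epsilon$.
- **All:** return a set of policies that contains every equilibrium and consists only of $\epsilon$-equilibria.

Sampling follows Zeng et al. (2025). The learner moves along one trajectory. At each step it chooses an action and a mean field, then observes a reward and the next state. We allow independent reward noise, with observations in $[0,1]$. A lower bound refers to the worst-case expected number of samples of a learner that succeeds with probability $2/3$ on every game in the class.

### 2.1 Herding Rewards

**Definition 2.** A reward is *herding* with constant $\rho\ge1$ if, for all state-action distributions $x,y$,
$$\ell(y)\ \ge\ \ell(x)+\rho\,\langle r(\mu_x),y-x\rangle. \tag{1}$$

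Restricted to $x,y\in\mathcal K$, inequality (1) is the fully herding condition of Zeng et al. We require it on the whole simplex, which makes it a property of the reward alone. Theorem 3(b) shows that selection is exponentially hard under the restricted condition.

**Example 1.** The reward $\mu(s)^p$ with $p\ge1$ is herding with $\rho=p+1$, by convexity of $\sum_s\mu(s)^{p+1}$. This is the main example of Zeng et al.

**Example 2.** Let $g(\mu)=M\mu$ and $\bar r=0$, where $M$ is symmetric and $v^\top Mv\ge0$ whenever $v$ sums to zero. Expanding the quadratic gives (1) with $\rho=2$. Attraction to the mean is the case $M_{ss'}=1-(\phi_s-\phi_{s'})^2$, with locations $\phi_s\in[0,1]$.

**Example 3.** For any differentiable convex $\Phi$ on $\Delta$ and small $\theta>0$, let $\bar r=0$ and
$$g_s(\mu)=\tfrac12+\theta\Big(\Phi(\mu)+\tfrac12\langle\nabla\Phi(\mu),e_s-\mu\rangle\Big). \tag{2}$$
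This is a variant of the scoring rules of Savage (1971). It satisfies
$$\ell(x)=\tfrac12+\theta\Phi(\mu_x),\qquad \langle g(\mu),\mu'-\mu\rangle=\tfrac\theta2\langle\nabla\Phi(\mu),\mu'-\mu\rangle, \tag{3}$$
so it is herding with $\rho=2$.

## 3 ALGORITHM

Let $\Delta_k$ be the set of empirical distributions of $k$ agents, so $|\Delta_k|\le S^k$. For $z\in\Delta_k$, let $x_z$ have state marginal $z$ and always use one fixed action. By (1), the affine function
$$T_z(x)=\langle r(z),\ \rho x-(\rho-1)x_z\rangle$$
lies below $\ell$ and touches it at $x_z$.

A spread-out mean field is far from every point of $\Delta_k$. Nevertheless, we show that $\max_zT_z$ approximates $\ell$ everywhere to within $O(\rho L/k)$. Selecting the best equilibrium needs only values of $\ell$. Recognizing an equilibrium needs slopes, which finite differences recover to within $O(L/\sqrt k)$. This accounts for the two exponents.

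**Algorithm 1: Selection from Small Populations**

*Input:* integers $k,n$ and the constants $\rho,L$.

1. **Sample.** For each $z\in\Delta_k$ and each $(s,a)$, hold the mean field at $z$. Repeat $n$ times: act uniformly at random until the state is $s$, play $a$, and record the outcome. Let $\hat r(z)$ be the average rewards, and let $\hat{\mathcal P}^z(s'\mid s,a)=(\text{count}+1)/(n+S)$.
2. **Build the model.** Let $\hat{\mathcal K}$ be the occupancy polytope of any one $\hat{\mathcal P}^z$. Define $\hat T_z$ using $\hat r(z)$ in place of $r(z)$. Set $\hat\ell=\max_z\hat T_z$ and $W_z=\max_{\hat{\mathcal K}}\hat T_z$.
3. **Best.** Choose $z$ with the largest $W_z$, and return a maximizer of $\hat T_z$ over $\hat{\mathcal K}$.
4. **All.** With $t=k^{-1/2}$, return the union over $z\in\Delta_k$ of the polytopes
$$\mathcal Q_z=\big\{x\in\hat{\mathcal K}:\ (1-t)\hat T_{z'}(x)+tW_{z'}\le\hat T_z(x)+10\rho Lt^2\ \ \ \forall z'\in\Delta_k\big\}.$$
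5. **Worst.** Return a minimizer of $\hat\ell$ over that union.

The estimated kernel is positive, so points of $\hat{\mathcal K}$ correspond one-to-one to policies through $\pi(a\mid s)=x(s,a)/\mu_x(s)$. Steps 2–5 solve $O(|\Delta_k|)$ linear programs.

## 4 ASSUMPTIONS & FINITE-SAMPLE ANALYSIS

**Assumption 1 (Ergodicity).** For every $\pi$ and $\mu$, the state chain $P$ is irreducible and aperiodic, and
$$\sum_{j\ge0}\max_{s,s'}d_{\rm TV}\big(P^j(s,\cdot),P^j(s',\cdot)\big)\le\tau.$$
Under the uniform policy and any fixed $\mu$, all expected hitting times are at most $D$.

Uniform geometric ergodicity gives a finite $\tau$. Note that $\tau\ge1$.

**Assumption 2 (Lipschitz reward).** $\|g(\mu)-g(\mu')\|_\infty\le L\|\mu-\mu'\|_1$ for all $\mu,\mu'\in\Delta$.

This is weaker than the same bound in the Euclidean norm. Attraction to the mean has $L\le1$, while its Euclidean constant can be of order $\sqrt S$.

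### 4.1 Main Results

Throughout, $0<\epsilon\le\min\{1,L\}$ and $\delta\in(0,1)$. Given $k$, we set
$$\xi=\frac{L}{3k\tau},\qquad n=\Big\lceil 2S^2\xi^{-2}\log\frac{4AS^{k+2}}{\delta}\Big\rceil. \tag{4}$$
The expected number of samples in Step 1 is then at most
$$(D+1)\,nAS^{k+1}=S^k\cdot\mathrm{poly}\big(S,A,\tau,D,k,1/\epsilon,\log(1/\delta)\big). \tag{5}$$

**Theorem 1 (Upper bounds).** *Let the reward be herding, and let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 solves*

- *(a) Best, if $k=\lceil6\rho L/\epsilon\rceil$;*
- *(b) Worst and All, if $k=\lceil16\rho L/\epsilon\rceil^2$.*

*Its expected running time is polynomial in (5).*

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $L\le1$, $\epsilon\le cL$ and $S\ge(L/\epsilon)^4$. Consider games with at most $S$ states and actions, $\tau\le2$, $D\le4S$, and an $L$-Lipschitz herding reward with $\rho=2$. Then*

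- *(a) Best requires at least $S^{cL/\epsilon}$ samples;*
- *(b) Worst and All each require at least $S^{cL^2/\epsilon^2}$ samples.*

*This holds even if the kernel is known, each sample reveals the whole vector $r(\mu)$ without noise, and Assumption 2 holds with the Euclidean norm on the right.*

**Theorem 3 (Induced mean fields do not suffice).** *Let $S$ be even, $A=2$, $L=1$, $\rho=2$ and $\epsilon=1/100$. Best requires at least $\frac23e^{S/16}-1$ samples in each of the following settings:*

- *(a) the reward is herding, but the learner may use only mean fields of the form $\mu^\pi$;*
- *(b) the learner may use any mean field, but (1) is guaranteed only on $\mathcal K$.*

Setting (a) describes a learner that experiments on an actual population in steady state. On the games used to prove it, Theorem 1 needs only $\mathrm{poly}(S)$ samples.

## 5 MEAN FIELD GAMES WITHOUT A POTENTIAL

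Inequality (1) makes welfare a potential for the game. We now keep only the sign of the interaction.

**Definition 3.** A map $g:\Delta\to\mathbb R^S$ is *crowd-seeking* if
$$\langle g(\mu)-g(\mu'),\mu-\mu'\rangle\ge0\qquad\text{for all }\mu,\mu'\in\Delta.$$
It is *crowd-averse* if $-g$ is crowd-seeking. The class $\mathcal G_L$ consists of the sums of a crowd-seeking and a crowd-averse map whose Lipschitz constants add up to at most $L$.

Crowd aversion is Lasry–Lions monotonicity, and herding rewards are crowd-seeking by Lemma 2. The class also contains mixtures, such as attraction to the mean combined with congestion. Neither summand has to be a gradient.

Let $Z$ be the empirical distribution of $k$ independent draws from $\mu$. The Bernstein polynomial $B_kg(\mu)=\mathbb E\,g(Z)$ is the reward of an agent who meets only $k$ random members of the population.

**Theorem 4 (Dimension-free approximation).** *For every $g\in\mathcal G_L$, $k\ge1$ and $\mu\in\Delta$, there is a number $\kappa(\mu)$ such that*
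$$\max_s\big|B_kg_s(\mu)-g_s(\mu)-\kappa(\mu)\big|\le\frac{6L}{\sqrt k}.$$

The shift $\kappa(\mu)$ is common to all states, so it does not affect incentives.

Lipschitz continuity alone gives no such bound. Let $U$ be uniform, let $g_1(\mu)=\|\mu-U\|_1$, and let the other coordinates vanish. Then $g(U)=0$, whereas $B_kg_1(U)\ge2(1-k/S)$.

**Corollary 1 (All equilibria).** *Let $g\in\mathcal G_L$, let Assumption 1 hold, and run Step 1 with $k=\lceil36L/\epsilon\rceil^2$. With probability at least $1-\delta$:*

- *(a) If $\mathcal P^\mu$ is affine in $\mu$, the samples determine a set of pairs $(\pi,\mu)$ that contains every equilibrium. Each pair in it satisfies $\mathcal E(\pi,\mu)\le\epsilon$ and $\|\mu-\nu^{\pi,\mu}\|_1\le\epsilon$.*
- *(b) If the kernel does not depend on $\mu$, a solution of All can be computed as a union of polytopes. The time is $S^{O((L/\epsilon)^4\log(SA))}$ times a polynomial in (5).*

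Part (a) assumes no contraction, and a policy may have several consistent mean fields. The sample exponent is optimal by Theorem 2(b).

**Corollary 2 (Finite populations).** *Let $g\in\mathcal G_L$ and let Assumption 1 hold. Consider $N$ players who move independently, use stationary policies of their own state, and are rewarded according to their empirical distribution. Let $\mathcal E_N(\pi)$ be the largest gain from a unilateral change of policy when all use $\pi$. Then, for every $\pi$,*
$$|\mathcal E_N(\pi)-\mathcal E(\pi)|\le16L/\sqrt N.$$

The direct Lipschitz argument gives a bound of order $L\sqrt{S/N}$.

**Theorem 5 (The cost of losing the potential).** *Let $L\le1$ and let $\epsilon/L$ be sufficiently small. Finding one $\epsilon$-equilibrium under an $L$-Lipschitz crowd-seeking reward requires $2^{\Omega(L/\epsilon)}$ samples. This holds with $O(L/\epsilon)$ states, $O(1)$ actions and a known kernel.*

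## 6 CONCLUSION

Under a herding reward, the best equilibrium costs $S^{\Theta(L/\epsilon)}$ samples, while the worst one and the full set cost $S^{\Theta(L^2/\epsilon^2)}$. The bound for the full set extends to arbitrary sums of crowd-seeking and crowd-averse rewards, because both act like interactions with a bounded number of agents.

Two questions remain open. For one equilibrium without a potential, our exponents $L/\epsilon$ and $L^2/\epsilon^2$ do not match. For population-dependent dynamics, we treat only the affine case and give no running-time bound.

## A Notation and Supporting Lemmas

Unless stated otherwise, "Lipschitz" refers to the norms of Assumption 2. The variable $Z$ is the empirical distribution of $k$ independent draws from $\mu$, so $\mathbb EZ=\mu$. Hats denote quantities in the estimated model.

**Lemma 1.** *If $h:\Delta\to\mathbb R^S$ is $L$-Lipschitz, then $|\mathbb E\langle h(Z),Z-\mu\rangle|\le2L/k$.*

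**Lemma 2.** *A herding reward satisfies $|\ell(x)-\ell(y)|\le\frac\rho2\|x-y\|_1$ and*
$$0\le\ell(y)-\ell(x)-\rho\langle r(\mu_x),y-x\rangle\le\rho\langle g(\mu_y)-g(\mu_x),\mu_y-\mu_x\rangle.$$

**Lemma 3.** *Assume (4), $k\ge L$ and Assumption 1. With probability at least $1-\delta$, for all $z\in\Delta_k$,*
$$\|\hat r(z)-r(z)\|_\infty\le\xi,\qquad \max_{s,a}\|\hat{\mathcal P}^z(\cdot\mid s,a)-\mathcal P^z(\cdot\mid s,a)\|_1\le\xi.$$
*Moreover, if a positive kernel is within $\xi$ of $\mathcal P^\mu$ in this sense, its occupancy measure under any $\pi$ is within $\tau\xi$ of $x^{\pi,\mu}$ in $\ell_1$.*

**Lemma 4.** *Let a game $M_0$ and finitely many games $(M_\sigma)_{\sigma\in\mathcal C}$ share a kernel, with noiseless rewards. Suppose that:*

- *the rewards of $M_\sigma$ and $M_0$ agree at all mean fields outside a set $\mathcal B_\sigma$;*
- *on each $M_\sigma$, a given learner outputs a point of $\mathcal B_\sigma$ with probability at least $2/3$;*
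- *every mean field that the learner may use or output lies in at most $\alpha|\mathcal C|$ of these sets.*

*Then the learner's expected number of samples on $M_0$ is at least $2/(3\alpha)-1$.*

## B Proofs of the Main Theorems

### B.1 Intermediate Result

**Proposition 1.** *Under the hypotheses of Theorem 1 and on the event of Lemma 3, for all $\pi,\pi'$ and $t\in[0,1]$,*
$$\Big|\hat\ell\big((1-t)\hat x^\pi+t\hat x^{\pi'}\big)-\ell\big((1-t)x^\pi+tx^{\pi'}\big)\Big|\le\frac{3\rho L}{k}.$$

### B.2 Proof of Theorem 1

We work on the event of Lemma 3.

**(a)** Let $\ell^\star=\max_\pi\ell(\pi)$. Taking $y$ in (1) to be a best response gives
$$\rho\,\mathcal E(\pi)\le\ell^\star-\ell(\pi). \tag{6}$$
Hence $\ell^\star$ is the welfare of the best equilibrium. Step 3 maximizes $\hat\ell$ over $\hat{\mathcal K}$. By Proposition 1, its output has welfare at least $\ell^\star-6\rho L/k\ge\ell^\star-\epsilon$. By (6), it is an $\epsilon$-equilibrium.

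**(b)** Let $t=k^{-1/2}$. Lemma 2 and Assumption 2 give, for all $x,x'$,
$$0\le\ell\big(x+t(x'-x)\big)-\ell(x)-\rho t\langle r(\mu_x),x'-x\rangle\le4\rho Lt^2.$$
Define
$$G(\pi)=\max_{x'\in\hat{\mathcal K}}\hat\ell\big((1-t)\hat x^\pi+tx'\big)-\hat\ell(\hat x^\pi).$$
Applying Proposition 1 to both terms yields
$$\rho t\,\mathcal E(\pi)-6\rho Lt^2\ \le\ G(\pi)\ \le\ \rho t\,\mathcal E(\pi)+10\rho Lt^2. \tag{7}$$

Each $\hat T_{z'}$ is affine, so the first term of $G(\pi)$ equals $\max_{z'}\{(1-t)\hat T_{z'}(\hat x^\pi)+tW_{z'}\}$. Step 4 therefore returns exactly the policies with $G(\pi)\le10\rho Lt^2$. By (7), these include every equilibrium, and each has $\mathcal E(\pi)\le16Lt\le\epsilon$. This solves All.

The returned set contains a worst equilibrium. By Proposition 1, the output of Step 5 exceeds its welfare by at most $6\rho L/k\le\epsilon$. This solves Worst. ∎

### B.3 Proof of Theorem 2

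**The kernel.** Fix integers $k\ge4$ and $m\ge 2$. There are $m$ actions. The states form $k$ blocks $\{i\}\times[m]$ and one further block $\{\mathsf{lo},\mathsf{hi}\}$. Let $\omega$ put mass $1/(2km)$ on each state $(i,b)$, and mass $1/4$ on each of $\mathsf{lo}$ and $\mathsf{hi}$.

With probability $1/2$, the next state is drawn from $\omega$. Otherwise:

- in block $i$, action $a$ leads to $(i,a)$;
- in the last block, action $1$ leads to $\mathsf{lo}$ and every other action leads to $\mathsf{hi}$.

Thus $\tau\le2$ and $D\le4km$. Under any policy, the stationary mass of a block is its $\omega$-mass. The induced mean fields are therefore exactly
$$\mu=\frac\omega2+\frac1{4k}\sum_{i=1}^kw_i+\frac14\big((1-p)e_{\mathsf{lo}}+p\,e_{\mathsf{hi}}\big),$$
where $w_i$ is a distribution on block $i$ and $p\in[0,1]$. Since $\omega$ is uniform within blocks,
$$\|\mu\|_2^2=\text{const}+\frac1{16k^2}\sum_i\|w_i\|_2^2+\frac{p^2-p}{8}. \tag{8}$$

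**A packing.** For $\sigma\in[m]^k$, let $\pi_\sigma$ play $\sigma_i$ in block $i$ and action $1$ in the last block. Its mean field $\mu_\sigma$ has $p=0$ and maximizes (8).

At most $2^km^{k/2}$ words lie within Hamming distance $k/2$ of a given word. A greedy choice therefore gives $\mathcal C\subset[m]^k$ with pairwise distances at least $k/2$ and $|\mathcal C|\ge(m/4)^{k/2}$. Distinct words of $\mathcal C$ satisfy $\|\mu_\sigma-\mu_{\sigma'}\|_2^2\ge1/(16k)$. So the open Euclidean balls $\mathcal B_\sigma$ with centers $\mu_\sigma$ and radius $R=1/(8\sqrt k)$ are disjoint.

**The rewards.** Let $\psi(y)=(1-\|y\|_2^2)_+^3$ and $\chi(y)=y_{\mathsf{hi}}\,\psi(y)$. Both are $C^2$, and both vanish together with their gradients outside the open unit ball. Direct differentiation gives
$$\|\nabla\psi\|_2\le6,\qquad\|\nabla^2\psi\|_{\rm op}\le6,\qquad\|\nabla\chi\|_2\le7,\qquad\|\nabla^2\chi\|_{\rm op}\le18.$$

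We use the rewards (2) with $\theta=L/16$. Each potential below is convex, and its value, gradient norm and Hessian norm are at most $4$ on $\Delta$. As $\|e_s-\mu\|_2\le\sqrt2$, the bracket in (2) and its gradient are then bounded by $8$. Hence the reward lies in $[0,1]$, is $L$-Lipschitz for the Euclidean norm, and is herding with $\rho=2$.

**(a)** Take $k=\lfloor L/(4000\epsilon)\rfloor$. Define $M_0$ and $M_\sigma$ by the potentials
$$\Phi_0(\mu)=\|\mu\|_2^2,\qquad \Phi_\sigma(\mu)=\Phi_0(\mu)+\frac{R^2}3\,\psi\Big(\frac{\mu-\mu_\sigma}R\Big).$$
The added term has Hessian norm at most $2$, so $\Phi_\sigma$ is convex.

By (3) and (8), any policy in $M_\sigma$ whose mean field is outside $\mathcal B_\sigma$ has welfare at most $\ell(\pi_\sigma)-\theta R^2/3$. Here $\theta R^2/3=L/(3072k)>\epsilon$. A solution of Best therefore yields a point of $\mathcal B_\sigma$.

**(b)** Take $k=\lfloor(L/(20000\epsilon))^2\rfloor$ and $\beta=R/9$. Now use
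$$\Phi_0(\mu)=\|\mu\|_2^2+\big(\tfrac12+\beta\big)\mu(\mathsf{hi}),\qquad \Phi_\sigma(\mu)=\Phi_0(\mu)-\beta R\,\chi\Big(\frac{\mu-\mu_\sigma}R\Big).$$
The added term has Hessian norm at most $18\beta/R=2$, so $\Phi_\sigma$ is convex. On induced mean fields, (8) gives
$$\Phi_0=\text{const}+\frac1{16k^2}\sum_i\|w_i\|_2^2+\frac{p^2}8+\frac{\beta p}4. \tag{9}$$

At $\mu_\sigma$, the added term has value $0$ and gradient $-\beta e_{\mathsf{hi}}$. This cancels the slope of the last term of (9). The derivative of $\Phi_\sigma$ at $\mu_\sigma$ toward any $(w',p')$ is thus
$$\frac1{8k^2}\sum_i\big(w_i'(i,\sigma_i)-1\big)\le0.$$
By (3), $\pi_\sigma$ is an exact equilibrium of $M_\sigma$.

Now take a policy $\pi$ with $\mu^\pi\notin\mathcal B_\sigma$. Its welfare and exploitability in $M_\sigma$ can be read from (3) and (9).

- If $p\le1/2$, deviating to $p'=1$ gains $\frac\theta8(p+\beta)(1-p)\ge\frac{\theta\beta}{16}=\frac{L}{18432\sqrt k}>\epsilon$.
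- If $p>1/2$, then $\ell(\pi)-\ell(\pi_\sigma)\ge\theta\big(\frac1{32}-\frac1{16k}\big)\ge\frac\theta{64}>\epsilon$.

So a solution of Worst yields a point of $\mathcal B_\sigma$. By the first case, a solution of All contains $\pi_\sigma$ and no other $\pi_{\sigma'}$ with $\sigma'\in\mathcal C$. It too yields a point of $\mathcal B_\sigma$.

**Counting.** In both parts, Lemma 4 with $\alpha=1/|\mathcal C|$ gives the lower bound $\frac23(m/4)^{k/2}-1$. Take $m=\lfloor(S-2)/k\rfloor$. For small enough $c$, we have $4\le k\le\sqrt S$ and $m/4\ge S^{1/3}$. The bound is then at least $\frac23S^{k/6}-1$, which proves the theorem after decreasing $c$. ∎

### B.4 Proof of Theorem 3

Let the states be $[k]\times\{\pm1\}$, and let the actions form a finite subset of $[-1,1]$. With probability $1/2$, the next state is uniform. Otherwise, action $a$ moves $(i,b)$ to $(i,\pm1)$ with probabilities $(1\pm a)/2$. Each block $\{i\}\times\{\pm1\}$ has stationary mass $1/k$. Define
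$$w_i(\mu)=2k\big(\mu(i,1)-\mu(i,-1)\big).$$
Then $w_i(\mu^\pi)\in[-1,1]$ is the mean action in block $i$. Let $\bar w$ be $w$ with each coordinate clipped to $[-1,1]$.

**(a)** Use the actions $\pm1$ and $k=S/2$. For $\sigma\in\{\pm1\}^k$, let $u_\sigma(\mu)=\langle\sigma,w(\mu)\rangle/k$, and let $h(u)=(u-\frac12)_+^2$. The game $M_\sigma$ has reward (2) with $\Phi=h\circ u_\sigma$ and $\theta=1/20$:
$$g_{(i,b)}(\mu)=\tfrac12+\tfrac1{20}\Big(h(u)+\tfrac12h'(u)(2\sigma_ib-u)\Big),\qquad u=u_\sigma(\mu). \tag{10}$$
The function $u_\sigma$ is $2$-Lipschitz with values in $[-2,2]$. On that interval the bracket is bounded by $9$ and is $6$-Lipschitz in $u$. So the reward lies in $[0,1]$ and is $1$-Lipschitz.

Let $M_0$ have constant reward $1/2$, and let $\mathcal B_\sigma=\{u_\sigma>1/2\}$. The best welfare in $M_\sigma$ is $\frac12+\frac1{80}$, so a solution of Best has its mean field in $\mathcal B_\sigma$. By Hoeffding's inequality, a mean field with $w\in[-1,1]^k$ lies in at most a fraction $e^{-k/8}$ of these sets. Lemma 4 gives the claim.

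**(b)** In (10), put $u=\langle\sigma,\bar w(\mu)\rangle/k$ instead, and redefine $\mathcal B_\sigma$ accordingly. The range and Lipschitz bounds are unchanged. So is the reward at every induced mean field, and hence (1) still holds on $\mathcal K$. Hoeffding's bound now applies to every $\mu\in\Delta$, and Lemma 4 again gives the claim. ∎

### B.5 Proof of Theorem 4

Let $d=B_kg(\mu)-g(\mu)$ and $\kappa(\mu)=\langle d,\mu\rangle$. Fix $s$ and put $v=e_s-\mu$, so that $\|v\|_1\le2$. We must bound $|\langle d,v\rangle|$. Since $d$ is linear in $g$, it suffices to treat a crowd-seeking $g$. Let $t\in(0,1]$.

For the upper bound, compare $Z$ with the deterministic point $y=\mu+tv\in\Delta$:
$$0\le\mathbb E\langle g(Z)-g(y),Z-y\rangle=\mathbb E\langle g(Z),Z-\mu\rangle-t\langle B_kg(\mu)-g(y),v\rangle.$$
The first term on the right is at most $2L/k$ by Lemma 1. Also $\|g(y)-g(\mu)\|_\infty\le2Lt$. Therefore
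$$\langle d,v\rangle\le\frac{2L}{kt}+4Lt.$$

For the lower bound, compare $\mu$ with the random point $Y=(1-t)Z+te_s\in\Delta$. Since $Y-\mu=(1-t)(Z-\mu)+tv$,
$$0\le\mathbb E\langle g(Y)-g(\mu),Y-\mu\rangle=(1-t)\,\mathbb E\langle g(Y),Z-\mu\rangle+t\langle\mathbb Eg(Y)-g(\mu),v\rangle.$$
The map $Z\mapsto g(Y)$ is $L$-Lipschitz, so Lemma 1 bounds the first term by $2L/k$. Also $\|g(Y)-g(Z)\|_\infty\le2Lt$. Therefore
$$\langle d,v\rangle\ge-\frac{2L}{kt}-4Lt.$$

Choosing $t=1/\sqrt{2k}$ gives $|\langle d,v\rangle|\le4\sqrt2\,L/\sqrt k\le6L/\sqrt k$. ∎

### B.6 Proof of Theorem 5

We use the Euclidean fixed-point lower bound of Rubinstein (2016, Section 4), which builds on Hirsch et al. (1989). After rescaling the cube, it reads as follows.

> There are absolute constants $\Lambda\ge1$ and $\gamma>0$ with this property. A randomized algorithm is given value queries to a map $f:[-1,1]^k\to[-1,1]^k$ that is $\Lambda$-Lipschitz in the Euclidean norm. To find $w$ with $\|f(w)-w\|_2^2\le\gamma k$ with probability $2/3$, it needs $2^{\Omega(k)}$ queries.

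An answer can be checked with one query. Truncation and repetition therefore extend the bound to the expected number of queries.

Use the kernel of Section B.4, with the multiples of $1/q$ in $[-1,1]$ as actions. Put $\lambda=\Lambda+1$, $q=\lceil\lambda/\sqrt{2\gamma}\rceil$ and $\theta=L/(8k\lambda)$. Define
$$H(w)=\lambda w+f(\bar w)-\bar w,\qquad r\big((i,b),a,\mu\big)=\tfrac12+\theta\Big(b\,H_i(w(\mu))-\tfrac\lambda4a^2\Big).$$

In the Euclidean norm, $w\mapsto f(\bar w)-\bar w$ is $\lambda$-Lipschitz. So $H$ is monotone and $2\lambda$-Lipschitz. The linear map $\mu\mapsto w(\mu)$ has norm at most $2k$ on $\ell_1$. It follows that the reward lies in $[0,1]$ and is $L$-Lipschitz. It is crowd-seeking because
$$\langle g(\mu)-g(\mu'),\mu-\mu'\rangle=\tfrac\theta{2k}\langle H(w)-H(w'),w-w'\rangle\ge0.$$

Fix $\pi$ and let $w=w(\mu^\pi)$. Put $a_i^*=H_i(w)/\lambda=w_i+(f_i(w)-w_i)/\lambda$, which lies in $[-1,1]$. Completing the square gives
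$$J(\pi',\mu^\pi)=\text{const}-\frac{\theta\lambda}{4k}\sum_i\mathbb E_{\pi'}\big[(a-a_i^*)^2\mid\text{block }i\big].$$
For $\pi'=\pi$, the $i$-th expectation is at least $(w_i-a_i^*)^2$. Playing the action nearest to $a_i^*$ makes it at most $1/(4q^2)\le\gamma/(2\lambda^2)$. Hence
$$\mathcal E(\pi)\ge\frac\theta{4\lambda}\Big(\frac{\|f(w)-w\|_2^2}k-\frac\gamma2\Big).$$
Take $k=\lfloor L\gamma/(64\lambda^2\epsilon)\rfloor$. Every $\epsilon$-equilibrium then yields $\|f(w)-w\|_2^2\le\gamma k$. Each sample can be simulated with one query to $f$, which completes the proof. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Work on the event of Lemma 3, and let $\zeta=L/\sqrt k\le\epsilon/36$. Define $\tilde r(\mu)=\mathbb E\,\hat r(Z)$, where the expectation is over $Z$ only.

**(a)** Let $\tilde{\mathcal P}^\mu=\sum_s\mu(s)\hat{\mathcal P}^{e_s}$, and write $\hat x^{\pi,\mu}$ and $\hat\nu^{\pi,\mu}$ for its stationary distributions. Since $\mathcal P^\mu$ is affine, the two kernels are within $\xi$ for every $\mu$. Lemma 3 and Theorem 4 give, for all $\pi$ and $\mu$,
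$$\big|\langle\tilde r(\mu),\hat x^{\pi,\mu}\rangle-J(\pi,\mu)-\kappa(\mu)\big|\le\tau\xi+\xi+6\zeta\le7\zeta. \tag{11}$$
The shift cancels in differences. So the exploitability $\hat{\mathcal E}$ of the estimated game is uniformly within $14\zeta\le\epsilon/2$ of $\mathcal E$. Also $\|\hat\nu^{\pi,\mu}-\nu^{\pi,\mu}\|_1\le\tau\xi\le\epsilon/2$. The required set is
$$\big\{(\pi,\mu):\ \hat{\mathcal E}(\pi,\mu)\le\epsilon/2,\ \ \|\mu-\hat\nu^{\pi,\mu}\|_1\le\epsilon/2\big\}.$$

**(b)** Use one estimated kernel for all $\mu$. Inequality (11) remains valid. Let $F$ be the symmetric multilinear map with $F(e_{s_1},\dots,e_{s_k})=\hat r\big(\frac1k\sum_je_{s_j}\big)$, so that $\tilde r(\mu)=F(\mu,\dots,\mu)$. Let $q=\lceil5k\log(2AS^k)\rceil$. For $y\in\Delta_q$, define the polytope
$$\mathcal R_y=\big\{\mu\in\Delta:\ \|F(\mu-y,e_{s_2},\dots,e_{s_k})\|_\infty\le\zeta/k\ \ \ \forall s_2,\dots,s_k\big\}.$$

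These polytopes cover $\Delta$. To see this, fix $\mu$ and let $y$ be the empirical distribution of $q$ draws from it. There are $AS^k$ linear forms in the definition of $\mathcal R_y$. The coefficients of each lie in an interval of length $2L/k+2\xi\le3L/k$. By Hoeffding's inequality,
$$\Pr(\mu\notin\mathcal R_y)\le2AS^ke^{-2q/(9k)}<1.$$

Changing the $k$ arguments of $F$ one at a time shows that $\|\tilde r(\mu)-\tilde r(y)\|_\infty\le\zeta$ on $\mathcal R_y$. Moreover, $\|r(\hat\mu^\pi)-r(\mu^\pi)\|_\infty\le L\tau\xi\le\zeta$. Together with (11), this gives, whenever $\hat\mu^\pi\in\mathcal R_y$,
$$\Big|\max_{x'\in\hat{\mathcal K}}\langle\tilde r(y),x'-\hat x^\pi\rangle-\mathcal E(\pi)\Big|\le18\zeta.$$
Return the union over $y\in\Delta_q$ of the polytopes
$$\Big\{x\in\hat{\mathcal K}:\ \mu_x\in\mathcal R_y,\ \ \max_{x'\in\hat{\mathcal K}}\langle\tilde r(y),x'-x\rangle\le18\zeta\Big\}.$$
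It contains every equilibrium, and each of its policies has exploitability at most $36\zeta\le\epsilon$. There are at most $S^q$ polytopes, and $q=O(k^2\log(SA))$. ∎

### C.2 Proof of Corollary 2

The players' chains are independent and aperiodic, so their joint limiting law is the product of their stationary laws. A player who deviates to $\pi'$ therefore faces $N-1$ independent draws from $\mu^\pi$.

Replace the player's own contribution to the empirical distribution by one more such draw. This changes the reward by at most $2L/N$. By Theorem 4 with $k=N$, the player's payoff is within $6L/\sqrt N+2L/N\le8L/\sqrt N$ of $J(\pi',\mu^\pi)+\kappa(\mu^\pi)$. Subtract the same estimate for $\pi'=\pi$ and maximize over $\pi'$. ∎

## D Proof of Proposition 1

Fix any state-action distribution $x$, and let $\mu=\mu_x$. Lemma 2, with base point $x_z$, gives
$$0\le\ell(x)-T_z(x)\le\rho\langle g(z)-g(\mu),z-\mu\rangle\qquad\text{for all }z\in\Delta_k.$$
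At $z=Z$, the right side has expectation at most $2\rho L/k$ by Lemma 1. Hence $0\le\ell(x)-\max_zT_z(x)\le2\rho L/k$.

Next, $|\hat T_z(x)-T_z(x)|\le(2\rho-1)\xi$. So $|\hat\ell-\ell|\le2\rho L/k+2\rho\xi$ everywhere.

Finally, the two points in the proposition are within $\tau\xi$ in $\ell_1$ by Lemma 3. By Lemma 2, their values of $\ell$ differ by at most $\rho\tau\xi/2$. The total error is at most $\rho(2L/k+2.5\,\tau\xi)\le3\rho L/k$. ∎

## E Proofs of the Lemmas

**Proof of Lemma 1.** Write $Z=\frac1k\sum_je_{X_j}$. Obtain $Z'$ by replacing $X_1$ with an independent copy. By symmetry, $\mathbb E\langle h(Z),Z\rangle=\mathbb E\,h_{X_1}(Z)$. Since $Z'$ has the law of $Z$ and is independent of $X_1$, we have $\mathbb E\langle h(Z),\mu\rangle=\mathbb E\,h_{X_1}(Z')$. The claim follows from $\|Z-Z'\|_1\le2/k$. ∎

**Proof of Lemma 2.** Exchanging $x$ and $y$ in (1) gives $\ell(y)-\ell(x)\le\rho\langle r(\mu_y),y-x\rangle$. The right side is at most $\frac\rho2\|x-y\|_1$, because rewards lie in $[0,1]$ and $y-x$ sums to zero. By symmetry, this proves the first claim. Subtracting $\rho\langle r(\mu_x),y-x\rangle$ and using separability gives the upper bound in the second claim. The lower bound is (1). ∎

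**Proof of Lemma 3.** By the strong Markov property, the $n$ records for each $(z,s,a)$ are independent and identically distributed. There are at most $2AS^{k+2}$ empirical means, counting rewards and transition frequencies. By Hoeffding's inequality and (4), all are within $\xi/(2S)$ of their expectations with probability at least $1-\delta$. Adding one to each count moves a transition row by at most $2S/n\le\xi/2$ in $\ell_1$, where we use $\xi\le1$. This proves the first claim.

For the second, let $P$ and $\hat P$ be the two state chains under $\pi$, with stationary row vectors $\nu$ and $\hat\nu$. The vector $v=\hat\nu(I-P)=\hat\nu(\hat P-P)$ sums to zero and has $\|v\|_1\le\xi$. Since $\hat\nu P^j\to\nu$, we have $\hat\nu-\nu=\sum_{j\ge0}vP^j$. Dobrushin's inequality bounds $\|vP^j\|_1$ by $\|v\|_1$ times the $j$-th term in Assumption 1. Hence $\|\hat\nu-\nu\|_1\le\tau\xi$. Multiplying both distributions by the same policy preserves their $\ell_1$ distance. ∎

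**Proof of Lemma 4.** Let $N_0$ be the expected number of samples on $M_0$, which we may assume is finite. Run the learner on $M_0$ and $M_\sigma$ with the same internal and transition randomness. The runs coincide until a mean field in $\mathcal B_\sigma$ is used. Therefore
$$\tfrac23\le\Pr_{M_0}\big(\text{the learner uses or outputs a point of }\mathcal B_\sigma\big).$$
Summing over $\sigma$ gives $\frac23|\mathcal C|\le(N_0+1)\,\alpha|\mathcal C|$. ∎
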